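# Branching Normalized Inverse-Gaussian Priors and New Additive Distributions on the Simplex

Claude

*Autonomous unpublished manuscript*

Very few nonparametric priors have finite-dimensional densities in closed form. We embed the normalized inverse-Gaussian (N–IG) distribution in a class indexed by an arbitrary Markov generator, whose densities are finite sums of Bessel functions. Merging coordinates keeps the law in the class whenever the generator is lumpable. One subfamily is additive under every merger, and a larger one under every merger of consecutive coordinates. Each bounded jump generator on a Polish space yields a prior that has these densities on its lumpable partitions and explicit moments of all orders. Disjoint sets can be positively correlated. For diffuse parameters we derive the predictive distributions in the fully additive subfamily, when the jump measure is absolutely continuous with respect to the base measure, and the law of the number of distinct values, when the jump rate is constant. A second construction turns any species-sampling prior with infinitely many atoms and continuous densities into new additive families, with no integration.

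KEY WORDS: Additivity; Bayesian nonparametrics; Branching process; Inverse-Gaussian distribution; Matrix-tree theorem; Predictive distribution.

## 1. INTRODUCTION

Ferguson (1973) built the Dirichlet process from a family of densities on the simplex that is *additive*: summing coordinates gives another member of the family, with summed parameters. Lijoi, Mena, and Prünster (2005a), henceforth LMP, repeated the construction with inverse-Gaussian variables in place of gamma variables. For the resulting N–IG process they found in closed form the finite-dimensional densities, the first two moments, the predictive distributions, and the law of the number of distinct observations.

The predictive results have since been carried over to normalized generalized gamma processes (Lijoi, Mena, and Prünster 2007), Gibbs-type priors (Gnedin and Pitman 2006), and normalized random measures with independent increments (James, Lijoi, and Prünster 2009). The densities have been harder to extend (see Favaro, Hadjicharalambous, and Prünster 2011). The review of Lijoi, Prünster, and Zhang (2026, sec. 2.3) lists the known additive families. These are the Dirichlet, the N–IG with its 1/2-stable case, the generalized Dirichlet of Lijoi, Mena, and Prünster (2005b), and the Pitman–Yor family with discount 1/2 (Carlton 2002). The review poses as an open problem the identification of a broad class of additive distributions, or at least of new examples.

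This article supplies both. Our first construction lets the atoms of an inverse-Gaussian random measure produce further atoms, whose locations are governed by a Markov generator $Q$. We call the result the *branching normalized inverse-Gaussian* (BN–IG) prior. Its density is explicit on every partition for which $Q$ is lumpable. For one subfamily, indexed by two measures, this means every measurable partition. Propositions 1–4 of LMP are the case $Q=0$ of our Propositions 1, 4, 6, and 7. Our second construction starts from any species-sampling prior with infinitely many atoms and continuous densities. It produces further families that are additive under every merger, among them an extension of the Dirichlet density involving only powers and gamma functions.

Both constructions rest on ideas from the theory of branching processes. Determinantal formulas for the total progeny of a multitype population go back to Good (1960) and Chaumont and Liu (2016). Chaumont and Marolleau (2020, thm. 4.2) proved the version for Lévy fields, as an identity between measures integrated over the initial state. It covers our unnormalized density (A.2), which we do not claim as new. We prove (A.2) directly, because we need it at every parameter value and because the argument extends to weights without any independence structure. The contributions here are the distributions on the simplex, the priors they define with their prediction rules, and the general transformation of Proposition 8.

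Section 2 introduces the BN–IG distribution and Section 3 the corresponding process. Section 4 treats general weights, and Section 5 concludes. Proofs are collected in the Appendix.

## 2. THE BRANCHING NORMALIZED INVERSE–GAUSSIAN DISTRIBUTION

For $\beta,\gamma>0$, let $\mathrm{IG}(\beta,\gamma)$ be the law with density

$$
\mathrm{ig}(v;\beta)=\frac{\beta}{\sqrt{2\pi v^3}}\exp\Big\{-\frac{(\beta-\gamma v)^2}{2v}\Big\},\qquad v>0,
$$

and let $\mathrm{IG}(0,\gamma)=\delta_0$. Its Laplace transform is $e^{-\beta\varphi(s)}$, where $\varphi(s)=\sqrt{\gamma^2+2s}-\gamma$. Vectors are rows. We write $\Delta$ for the open simplex in $\mathbb R^m$, $m\ge2$, and take densities on $\Delta$ with respect to $dw_1\cdots dw_{m-1}$.

Fix $\alpha\in(0,\infty)^m$ and set $a=\sum_i\alpha_i$. Let $Q$ be an $m\times m$ *generator*, that is, a matrix with nonnegative off-diagonal entries and zero row sums. Choose $c\ge\max_i(-Q_{ii})$ and put $K=Q+cI$ and $\gamma=1+c$. Define successive generations by

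$$
V_i^{(0)}\overset{\rm ind}{\sim}\mathrm{IG}(\alpha_i,\gamma),\qquad
\big(V_i^{(r+1)}\,\big|\,V^{(0)},\dots,V^{(r)}\big)\overset{\rm ind}{\sim}\mathrm{IG}\big((V^{(r)}K)_i,\gamma\big).
\tag{1}
$$

The sum $V=\sum_rV^{(r)}$ has mean total mass $a$. We call the law of $W=V/\sum_iV_i$ the $\text{BN–IG}(\alpha,Q)$ distribution.

A *forest* on $\{1,\dots,m\}$ is a map $F$ into $\{0,1,\dots,m\}$ whose iterates lead every point to $0$. The parent of $i$ is $F(i)$, and $i$ is a root if $F(i)=0$. The directed matrix-tree theorem (see Chaiken 1982) states that, for any square matrix $K$ and vectors $\alpha$ and $v$,

$$
\mathcal F(\alpha,v;K):=\sum_F\prod_{F(i)=0}\alpha_i\prod_{F(i)\ne0}v_{F(i)}K_{F(i)i}
=\det\{\operatorname{diag}(\alpha+vK)-\operatorname{diag}(v)K\}.
\tag{2}
$$

The diagonal of $K$ plays no role in (2). Let $\mathcal F_r$ be the contribution of the forests with $r$ roots. It is the coefficient of $t^{m-r}$ in $\mathcal F(\alpha,tv;K)$, so no enumeration of forests is needed to compute it.

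**Proposition 1.** The $\text{BN–IG}(\alpha,Q)$ distribution does not depend on $c$. Its density on $\Delta$ is

$$
f(w)=\frac{e^{a-\mathcal C}}{2^{m/2-1}\pi^{m/2}\prod_iw_i^{3/2}}
\sum_{r=1}^m\mathcal F_r(\alpha,w;Q)\Big(\frac{\mathcal A}{\mathcal B}\Big)^{m/4-r/2}\mathcal K_{m/2-r}\big(\sqrt{\mathcal A\mathcal B}\big),
\tag{3}
$$

where $\mathcal K_\nu$ is the modified Bessel function of the third kind and

$$
\mathcal A=\sum_i\frac{\alpha_i^2}{w_i},\qquad
\mathcal B=1+\sum_i\frac{(wQ)_i^2}{w_i},\qquad
\mathcal C=\sum_i\frac{\alpha_i(wQ)_i}{w_i}.
$$

If $Q=0$, then $\mathcal B=1$, $\mathcal C=0$, and only $\mathcal F_m=\prod_i\alpha_i$ survives. This is formula (4) of LMP. For odd $m$, the density (3) is an elementary function.

We describe a merger of the coordinates into $l$ nonempty groups by its $m\times l$ incidence matrix $U$. Following Kemeny and Snell (1960), $Q$ is *lumpable* for the merger if $QU=UQ'$ for some $l\times l$ matrix $Q'$, which is then a generator.

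**Proposition 2.** Let $W\sim\text{BN–IG}(\alpha,Q)$ and let $Q'$ be an $l\times l$ generator. Then $WU\sim\text{BN–IG}(\alpha U,Q')$ for every $\alpha$ if and only if $QU=UQ'$.

Two subfamilies deserve mention.

(a) Let $Q_{ij}=\kappa_j$ for all $i\ne j$. Every merger is lumpable, and both $\alpha$ and $\kappa$ add. Here $(wQ)_i=\kappa_i-w_i\sum_j\kappa_j$ and
$$
\mathcal F(\alpha,tw;Q)=\sum_iw_i\alpha_i\prod_{j\ne i}(\alpha_j+t\kappa_j).
$$

(b) Let $Q_{ij}=\kappa_j^+$ for $i<j$ and $Q_{ij}=\kappa_j^-$ for $i>j$. Every merger of consecutive coordinates is lumpable, and $\alpha$, $\kappa^+$, and $\kappa^-$ all add.

## 3. THE BRANCHING NORMALIZED INVERSE–GAUSSIAN PROCESS

### 3.1 Definition and Existence

Let $\mathbb X$ be a Polish space and $\alpha$ a finite measure on it, with $a=\alpha(\mathbb X)>0$ and $P_0=\alpha/a$. We write $\alpha(g)$ for $\int g\,d\alpha$. Let $J$ be a kernel on $\mathbb X$ with $\sup_xJ(x,\mathbb X)\le c<\infty$, and set

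$$
Qg(x)=\int\{g(x')-g(x)\}J(x,dx'),\qquad K=Q+cI,\qquad\gamma=1+c.
$$

Thus $K$ is a nonnegative kernel of total mass $c$.

Put $\rho(ds)=(2\pi s^3)^{-1/2}e^{-\gamma^2s/2}ds$. The inverse-Gaussian random measure with base $\beta$ is $\sum_js_j\delta_{x_j}$, where the pairs $(s_j,x_j)$ form a Poisson process with intensity $\rho(ds)\beta(dx)$. Let $\mu_0$ have base $\alpha$. Given the earlier generations, let $\mu_{r+1}$ have base $\mu_rK$. Finally, set

$$
\mu=\sum_{r\ge0}\mu_r,\qquad T=\mu(\mathbb X),\qquad\tilde P=\mu/T.
$$

We call $\tilde P$ the $\text{BN–IG}(\alpha,Q)$ *process*. For finite $\mathbb X$ this is construction (1). A measurable partition $A_1,\dots,A_m$ is *lumpable* if each function $Q\mathbf 1_{A_j}$ takes a constant value $Q_{ij}$ on each $A_i$.

**Proposition 3.** For bounded measurable $g\ge0$, one has $\mathrm E[e^{-\mu(g)}]=e^{-\alpha(\psi)}$, where $\psi$ is the unique bounded nonnegative solution of

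$$
\tfrac12\psi^2+\psi-Q\psi=g.
\tag{4}
$$

In particular, $T\sim\mathrm{IG}(a,1)$, and $\tilde P$ is a discrete random probability measure whose law does not depend on $c$. For any lumpable partition with $\alpha_i=\alpha(A_i)>0$ for all $i$, the vector $(\tilde P(A_1),\dots,\tilde P(A_m))$ has density (3) with parameters $(\alpha_i)$ and $(Q_{ij})$.

Lumpable partitions are plentiful in the following cases.

(a) If $J(x,\cdot)=\kappa$ for a finite measure $\kappa$, then every measurable partition is lumpable.

(b) If $\mathbb X=\mathbb R$ and $J(x,dx')=\mathbf 1(x'>x)\kappa^+(dx')+\mathbf 1(x'<x)\kappa^-(dx')$, then every partition into intervals is lumpable. This gives all the finite-dimensional laws of the random distribution function, for three arbitrary finite measures $\alpha\neq0$, $\kappa^+$, and $\kappa^-$, on intervals of positive $\alpha$-mass.

(c) If $J(x,\cdot)$ is constant in $x$ on each cell of a finite partition, then every refinement of that partition is lumpable.

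### 3.2 Relationship to Other Classes of Random Probability Measures

Every family listed in Section 1 comes from a species-sampling model $\sum_jP_j\delta_{\zeta_j}$, whose locations are iid from $P_0$ and independent of the weights. In such a model, disjoint sets $A$ and $B$ have covariance $-P_0(A)P_0(B)\,\mathrm E[\sum_jP_j^2]$, however close they are. We show below that BN–IG masses can be positively correlated, so the new class is not contained in the species-sampling class. Beraha, Argiento, Camerlenghi, and Guglielmi (2023) obtained interacting atoms in a different way, through point processes.

Equation (4) is also the equation for the total occupation measure of a subcritical superprocess (see Iscoe 1986), and expansions of superprocess moments over binary trees are classical (Dynkin 1988). A different multivariate inverse-Gaussian law involving spanning trees arises for reinforced jump processes (Sabot and Tarrès 2015). An exact coarse-graining property of that law was found by Disertori, Merkl, and Rolles (2022).

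### 3.3 Some Properties of the Process

Given $\tilde P$, let $X_1,X_2,\dots$ be iid from $\tilde P$. For $y\ge1$, write

$$
u=(y^2-1)/2,\qquad R_y=(y-Q)^{-1}=\sum_{r\ge0}(y+c)^{-r-1}K^r.
$$

For bounded measurable $g_1,\dots,g_n$ and nonempty $S\subset\{1,\dots,n\}$, define

$$
\chi_{\{i\}}=R_yg_i,\qquad \chi_S=R_y\sum_{\{S',S''\}}\chi_{S'}\chi_{S''}\quad(|S|\ge2),
$$

where the sum runs over the unordered splits of $S$ into two nonempty parts.

**Proposition 4.** For every $\alpha$ and $Q$ as in Section 3.1,

$$
\mathrm E\Big[\prod_{i=1}^n\tilde P(g_i)\Big]=\frac1{\Gamma(n)}\int_1^\infty u^{n-1}y\,e^{-a(y-1)}\sum_\pi\prod_{S\in\pi}\alpha(\chi_S)\,dy,
\tag{5}
$$

where $\pi$ ranges over the partitions of $\{1,\dots,n\}$. If $P_0Q=0$, then $\mathrm E[\tilde P]=P_0$ and

$$
\operatorname{cov}\big(\tilde P(g_1),\tilde P(g_2)\big)=a\int_1^\infty u\,e^{-a(y-1)}\operatorname{cov}_{P_0}(R_yg_1,R_yg_2)\,dy.
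\tag{6}
$$

Formula (5) gives the joint law of a sample of any size through one univariate integral. When $Q=0$, (6) equals $a^2e^a\Gamma(-2,a)\operatorname{cov}_{P_0}(g_1,g_2)$, as found by LMP.

For an example of positive dependence, take $P_0$ uniform on three points, with $Q_{12}=Q_{21}=r$ and no other jumps. Then

$$
\operatorname{cov}_{P_0}(R_y\mathbf 1_{\{1\}},R_y\mathbf 1_{\{2\}})=\frac1{18y^2}-\frac1{6(y+2r)^2}.
$$

The two variances are given by the same expression with a plus sign. Hence the correlation between $\tilde P(\{1\})$ and $\tilde P(\{2\})$ tends to $1$ as $r\to\infty$.

Unbounded jump rates can even remove discreteness. Let $P_0$ be the uniform law on $\{0,1\}^{\mathbb N}$, and let $E_l$ be conditional expectation given the first $l$ digits. For constants $c_l\ge0$, put $Q_L=\sum_{l<L}c_l(E_l-I)$ and $s_L=\sum_{l<L}c_l$.

**Proposition 5.** There is a random probability measure on $\{0,1\}^{\mathbb N}$ whose masses on the cylinders of length $L$ have density (3), with parameters induced by $(aP_0,Q_L)$, for every $L\ge1$. If $\sum_L2^L(1+s_L)^{-2}<\infty$, then it almost surely has a density in $L^2(P_0)$.

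This parallels the criterion of Kraft (1964) for tail-free priors.

We now turn to prediction in case (a), where all partitions are lumpable, and take $c=\kappa(\mathbb X)$. Define a linear functional on the polynomials in $t$ of degree less than $n$ by

$$
\Lambda_{n,k}[t^r]=\frac1{\Gamma(n-r)}\int_1^\infty u^{n-r-1}(y+c)^{k-2n+1}e^{-a(y-1)}dy.
\tag{7}
$$

Expanding $u^{n-r-1}$ in powers of $y+c$ shows that (7) is a finite combination of incomplete gamma functions $\Gamma(\cdot\,;a(1+c))$. For polynomials $\Psi$ and $\Pi$ of degree at most $n$, set

$$
Z_{n,k}(\Psi,\Pi)=\Lambda_{n+1,k}[\Psi]+a\Lambda_{n+1,k+1}[\Pi].
$$

**Proposition 6.** Let $\alpha$ be diffuse and $J(x,\cdot)=\kappa$, where $\kappa(dx)=\eta(x)\alpha(dx)$ is finite. Suppose that $X_1,\dots,X_n$ contain $k$ distinct values $X_j^*$, with frequencies $n_j$. Put

$$
\Pi(t)=\prod_{j=1}^k\{1+t\eta(X_j^*)\},\qquad
\Pi_j(t)=\frac{\Pi(t)}{1+t\eta(X_j^*)},\qquad
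\Psi=\sum_{j=1}^k(2n_j-1)\Pi_j.
$$

Then

$$
\Pr(X_{n+1}\in B\mid X_1,\dots,X_n)=w_\alpha\,\alpha(B)+w_\kappa\,\kappa(B)+\sum_{j=1}^k(2n_j-1)\,w_j\,\delta_{X_j^*}(B),
$$

where

$$
w_\alpha=\frac{Z_{n+1,k+1}(\Psi+\Pi,\Pi)}{Z_{n,k}(\Psi,\Pi)},\qquad
w_\kappa=\frac{Z_{n+1,k+1}(t\Psi,t\Pi)}{Z_{n,k}(\Psi,\Pi)},\qquad
w_j=\frac{Z_{n+1,k}(\Psi+2\Pi_j,\Pi)}{Z_{n,k}(\Psi,\Pi)}.
$$

A new value is thus drawn from a combination of $\alpha$ and $\kappa$, with coefficients that depend on the observed locations as well as on the ties. If $\kappa=0$, then $\Pi=1$ and $\Psi=2n-k$, and an integration by parts gives $Z_{n,k}(2n-k,1)=\Lambda_{n,k}[1]$. In that case $aw_\alpha$ and $2w_j$ are the weights $w_0^{(n)}$ and $w_1^{(n)}$ in proposition 3 of LMP.

The law of the ties is explicit for a much wider set of generators. We use the convention $(-1)!!=1$.

**Proposition 7.** Suppose that $\alpha$ and all the measures $J(x,\cdot)$ are diffuse, and that $J(x,\mathbb X)=c$ for every $x$. A given partition of the sample into $k$ blocks of sizes $n_j$ has probability

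$$
a\,\Lambda_{n,k}[(a+ct)^{k-1}]\prod_{j=1}^k(2n_j-3)!!.
$$

The number of distinct observations has distribution

$$
p(k\,|\,n)=\frac{(2n-k-1)!}{2^{n-k}(k-1)!\,(n-k)!}\;a\,\Lambda_{n,k}[(a+ct)^{k-1}],\qquad k=1,\dots,n.
$$

For $c=0$ this is formula (9) of LMP. For every $c$ the partition is of Gibbs type with index $1/2$. The departure from Gibbs-type priors therefore lies in the locations.

## 4. NEW ADDITIVE FAMILIES FROM GENERAL WEIGHTS

Let $(P_j)_{j\ge1}$ be strictly positive random weights with sum one. For $q\in\Delta$, allocate them independently to $m$ cells with probabilities $q_1,\dots,q_m$. We assume that

(H) the vector of cell totals has a density $f(w;q)$ that is jointly continuous on $\Delta\times\Delta$.

No other assumption is made on the law of the weights. Condition (H) holds for the Dirichlet, N–IG, and Carlton families.

Fix a probability measure $P_0$, a Markov kernel $M$ on $\mathbb X$, and $\lambda\in(0,1)$. Given the weights, draw iid indices $I_1,I_2,\dots$ with $\Pr(I_n=j)=P_j$. Assign a location to each index when it first appears, by the rule

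$$
\zeta_{I_1}\sim P_0,\qquad
\zeta_{I_{n+1}}\sim(1-\lambda)P_0+\lambda M(\zeta_{I_n},\cdot)\quad\text{if }I_{n+1}\notin\{I_1,\dots,I_n\}.
$$

Set $P^*=\sum_jP_j\delta_{\zeta_j}$.

**Proposition 8.** Assume (H). Let $A_1,\dots,A_m$ be a measurable partition with $p_i=P_0(A_i)>0$ for all $i$, such that $M(x,A_j)=M_{ij}$ for all $x\in A_i$. Then $(P^*(A_1),\dots,P^*(A_m))$ has density

$$
f^*(w)=\frac{\mathcal F\big((1-\lambda)p,w;\lambda M\big)}{(1-\lambda)\,q_1\cdots q_m}\,f(w;q),\qquad q=(1-\lambda)p+\lambda wM.
\tag{8}
$$

Thus the new density is the old one, evaluated at a parameter that depends on $w$ and multiplied by a rational function.

If $M(x,\cdot)=\beta\delta_x+(1-\beta)\nu$, with $\beta\in[0,1]$ and $\nu$ a probability measure, then the condition on $M$ holds for every partition. The densities (8) are then additive under every merger, with $p$ and $\nu$ adding. For $\beta=1$ they reduce to

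$$
f^*(w)=(1-\lambda)^{m-1}\prod_{i=1}^m\frac{p_i}{(1-\lambda)p_i+\lambda w_i}\;f\big(w;(1-\lambda)p+\lambda w\big),
\tag{9}
$$

which has a single vector parameter, like the Dirichlet family. The merging of atoms behind (9) is the one in the forest description of the additive coalescent (Pitman 1999; Bertoin 2001; Miermont 2001).

With N–IG weights, (8) contains a single Bessel function. If moreover $P_0$ and all $M(x,\cdot)$ are diffuse, then the locations are distinct, so the ties in a sample from $P^*$ have exactly the N–IG law.

With Dirichlet weights of total mass $a+c$, take $\lambda=c/(a+c)$, $\alpha=aP_0$, and $K=cM$. Then (8) becomes

$$
f^*(w)=\frac{\Gamma(a+c+1)}{a}\,\mathcal F(\alpha,w;K)\prod_{i=1}^m\frac{w_i^{\alpha_i+(wK)_i-1}}{\Gamma\big(\alpha_i+(wK)_i+1\big)}.
\tag{10}
$$

In this case $Y_n=\zeta_{I_n}$ is a Pólya urn that remembers its last draw. Indeed, $Y_1\sim P_0$ and

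$$
\Pr(Y_{n+1}\in\cdot\mid Y_1,\dots,Y_n)=\frac{\alpha+K(Y_n,\cdot)+\sum_{i\le n}\delta_{Y_i}}{a+c+n}.
$$

By the strong law of large numbers for the indices, (10) is the density of the limiting frequencies of this urn.

Taking $M=I$ gives the fully additive family

$$
f^*(w)=\frac{\Gamma(a+c+1)}{a}\prod_{i=1}^m\frac{\alpha_i\,w_i^{\alpha_i+cw_i-1}}{\Gamma(\alpha_i+cw_i+1)}.
\tag{11}
$$

It is the Dirichlet family at $c=0$. For $c>0$ it is not, because its logarithm contains the terms $cw_i\log w_i$. It can also be read as the law of the proportions of independent Kendall–Ressel variables (see Letac and Mora 1990), conditioned to have sum $c$.

## 5. CONCLUDING REMARKS

The N–IG density is one member of a class of closed-form densities indexed by Markov generators, and every species-sampling family satisfying (H) generates a class of the same kind. Case (a) of Section 2 and formulas (9) and (11) give families that are additive under every merger. General generators give up some mergers in exchange for spatial dependence.

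Two limits should be noted. For a general generator we have no closed-form density on partitions that are not lumpable, although (5) still gives all BN–IG moments. Also, the prediction rule is reduced to closed-form weights only in the setting of Proposition 6. The performance of these priors in hierarchical mixtures remains to be studied.

## APPENDIX: PROOFS

### A.1 Two Lemmas

For $\varepsilon\ge0$, let $\rho_\varepsilon$ be the restriction of $\rho$ to $(\varepsilon,\infty)$. Put $\varphi_\varepsilon(s)=\int(1-e^{-sx})\rho_\varepsilon(dx)$, so that $\varphi_0=\varphi$. Let $\mu^\varepsilon$ be constructed as in Section 3.1, with $\rho_\varepsilon$ in place of $\rho$.

**Lemma A.1.** One has $\mathrm E[\mu^\varepsilon(\mathbb X)]\le a$. For bounded measurable $g\ge0$, $\mathrm E[e^{-\mu^\varepsilon(g)}]=e^{-\alpha(\psi_\varepsilon)}$, where $\psi_\varepsilon$ is the unique bounded nonnegative solution of $\psi=\varphi_\varepsilon(g+K\psi)$. For $\varepsilon=0$ this equation is equivalent to (4). Moreover, $\psi_\varepsilon\to\psi_0$ uniformly as $\varepsilon\to0$.

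*Proof.* Because $\int x\rho(dx)=1/\gamma$, generation $r$ has mean mass at most $ac^r/\gamma^{r+1}$. These bounds sum to $a$.

For the same reason, $\varphi_\varepsilon$ is $1/\gamma$-Lipschitz. Hence $\Theta\psi=\varphi_\varepsilon(g+K\psi)$ is a contraction of the bounded nonnegative measurable functions in the supremum norm, with constant $c/\gamma<1$. Integrating out generations $r,r-1,\dots,0$ with the Laplace functional of a Poisson process gives

$$
\mathrm E\Big[\exp\Big\{-\sum_{s\le r}\mu^\varepsilon_s(g)\Big\}\Big]=\exp\{-\alpha(\Theta^{r+1}0)\}.
$$

Letting $r\to\infty$ yields the Laplace functional of $\mu^\varepsilon$.

For $\psi\ge0$, the equation $\psi=\varphi(g+K\psi)$ says that $\psi^2/2+\gamma\psi=g+K\psi$, which is (4). Finally, $0\le\varphi(s)-\varphi_\varepsilon(s)\le s\int_0^\varepsilon x\rho(dx)$, whence

$$
(1-c/\gamma)\|\psi_\varepsilon-\psi_0\|\le(\|g\|+c\|\psi_0\|)\int_0^\varepsilon x\rho(dx)\to0.\qquad\square
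$$

**Lemma A.2.** Let $\alpha\in(0,\infty)^m$ and let $K$ be a nonnegative $m\times m$ matrix. Consider $N$ atoms with sizes $x_j>0$ and labels $\sigma_j\in\{1,\dots,m\}$. Put

$$
v_i=\sum_{j:\sigma_j=i}x_j,\qquad q=\alpha+vK,\qquad D(\alpha,v)=\frac{\mathcal F(\alpha,v;K)}{q_1\cdots q_m}.
$$

Then, summing over the forests on $\{1,\dots,N\}$,

$$
\sum_F\prod_{F(j)=0}\alpha_{\sigma_j}\prod_{F(j)\ne0}x_{F(j)}K_{\sigma_{F(j)}\sigma_j}=D(\alpha,v)\prod_{j=1}^Nq_{\sigma_j}.
\tag{A.1}
$$

*Proof.* Let $U$ be the $N\times m$ incidence matrix of the labels. By (2) in dimension $N$, the left side equals

$$
\Big(\prod_jq_{\sigma_j}\Big)\det\{I_N-\operatorname{diag}(x)\,UK\operatorname{diag}(q)^{-1}U^{\top}\}.
$$

Use $\det(I-AB)=\det(I-BA)$ and $U^\top\operatorname{diag}(x)U=\operatorname{diag}(v)$. The determinant becomes $\det\{I_m-\operatorname{diag}(v)K\operatorname{diag}(q)^{-1}\}$, which is $D(\alpha,v)$ by (2). $\square$

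### A.2 Proof of Proposition 1

We first show that $V$ has density

$$
\ell_\alpha(v)=D(\alpha,v)\prod_i\mathrm{ig}\big(v_i;\alpha_i+(vK)_i\big),\qquad v\in(0,\infty)^m.
\tag{A.2}
$$

Take $\mathbb X=\{1,\dots,m\}$ and $\varepsilon>0$, and let $V^\varepsilon$ be the vector of masses of $\mu^\varepsilon$. Put $\theta=\rho_\varepsilon(0,\infty)<\infty$. The expected number of atoms, over all generations, is at most $\theta(a+ca)$.

Each generation is a finite Poisson process given the preceding ones. Multiply their densities, label the $N$ atoms in uniformly random order, and expand the intensity of each atom as a sum over its possible parents. Since a forest determines the generation of every atom, this produces the left side of (A.1). The exponential factors multiply to $\exp\{-\theta(a+c\sum_jx_j)\}=\exp\{-\theta\sum_iq_i\}$. Therefore, for bounded measurable $G$,

$$
\mathrm E[G(V^\varepsilon)]=\sum_{N\ge0}\frac1{N!}\sum_\sigma\int G(v)\,D(\alpha,v)\,e^{-\theta\sum_iq_i}\prod_{j=1}^Nq_{\sigma_j}\rho_\varepsilon(dx_j),
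\tag{A.3}
$$

with $q=\alpha+vK$. If $q$ is instead held fixed and $D$ is omitted, then the right side is $\mathrm E[G(\xi^\varepsilon(q))]$. Here $\xi^\varepsilon(q)$ has independent compound Poisson coordinates with Lévy measures $q_i\rho_\varepsilon$.

Let $H(\alpha,v)$ be continuous with compact support in $(0,\infty)^{2m}$. Put $H^*(q,v)=(DH)(q-vK,v)$, extended by zero. This function is also continuous with compact support. In each term of (A.3), with the atoms fixed, the map $\alpha\mapsto q$ is a translation. Hence

$$
\int\mathrm E_\alpha[H(\alpha,V^\varepsilon)]\,d\alpha=\int\mathrm E[H^*(q,\xi^\varepsilon(q))]\,dq.
$$

As $\varepsilon\to0$, $V^\varepsilon\to V$ in law by Lemma A.1, and $\xi^\varepsilon(q)$ converges in law to independent $\mathrm{IG}(q_i,\gamma)$ variables. By dominated convergence and the inverse translation,

$$
\int\mathrm E_\alpha[H(\alpha,V)]\,d\alpha=\iint H(\alpha,v)\,\ell_\alpha(v)\,dv\,d\alpha.
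$$

So, for each continuous $G$ with compact support in $(0,\infty)^m$, the identity $\mathrm E_\alpha[G(V)]=\int G\ell_\alpha$ holds for almost every $\alpha$. Both sides are continuous in $\alpha$, the left one because the Laplace transform $e^{-\alpha(\psi)}$ is. The identity therefore holds for every $\alpha$. Since $V_i\ge V_i^{(0)}>0$, (A.2) follows.

Now $\alpha_i+(vK)_i-\gamma v_i=\alpha_i+(vQ)_i-v_i$, so

$$
\ell_\alpha(v)=\mathcal F(\alpha,v;Q)\prod_i(2\pi v_i^3)^{-1/2}\exp\Big\{-\frac{(\alpha_i+(vQ)_i-v_i)^2}{2v_i}\Big\},
$$

which is free of $c$. Substitute $v=tw$, with Jacobian $t^{m-1}$. Because $\sum_i(wQ)_i=0$, the total exponent is $a-\mathcal C-\mathcal A/(2t)-\mathcal Bt/2$. The forests with $r$ roots carry the power $t^{m/2-r-1}$. Formula (3) follows from

$$
\int_0^\infty t^{\nu-1}e^{-(\mathcal A/t+\mathcal Bt)/2}dt=2(\mathcal A/\mathcal B)^{\nu/2}\mathcal K_\nu(\sqrt{\mathcal A\mathcal B}).
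$$

### A.3 Proofs of Propositions 2 and 3

The Laplace functional in Proposition 3 is given by Lemma A.1. For constant $g$, the solution of (4) is $\sqrt{1+2g}-1$, so $T\sim\mathrm{IG}(a,1)$. Discreteness holds by construction.

Let the partition be lumpable and let $g=\sum_ig_i\mathbf 1_{A_i}$, with constants $g_i\ge0$. If $(\psi_i)$ solves (4) for the matrix $(Q_{ij})$, then $\sum_i\psi_i\mathbf 1_{A_i}$ solves (4) on $\mathbb X$. By uniqueness, $(\mu(A_i))_i$ has the same Laplace transform as the vector $V$ with parameters $(\alpha_i)$ and $(Q_{ij})$. This proves Proposition 3 and, taking $\mathbb X$ finite, the sufficiency in Proposition 2.

For necessity we use (5) with $n=1$, whose proof relies only on Lemma A.1. Write $R'_y=(y-Q')^{-1}$. Equality of the means gives

$$
\alpha\int_1^\infty ye^{-ay}(R_yU-UR'_y)\,dy=0
$$

for every positive $\alpha$ with sum $a$. Such vectors span $\mathbb R^m$, so the matrix integral vanishes for every $a>0$. Uniqueness of Laplace transforms gives $R_yU=UR'_y$ for $y>1$, that is, $QU=UQ'$.

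### A.4 Proof of Proposition 4

Fix $y>1$ and take $g=u-\sum_i\epsilon_ig_i$, which is nonnegative for small $\epsilon$. With $\psi=y-1-\chi$, equation (4) becomes

$$
\chi=R_y\Big(\sum_i\epsilon_ig_i+\tfrac12\chi^2\Big).
$$

By the implicit function theorem in the Banach algebra of bounded measurable functions, this equation has a solution that is analytic in $\epsilon$ near $0$ and vanishes at $0$. For small $\epsilon$ the corresponding $\psi$ is nonnegative, so it is the solution in Proposition 3. Comparing coefficients shows that the coefficient of $\prod_{i\in S}\epsilon_i$ in $\chi$ is $\chi_S$.

Differentiate $\mathrm E[e^{-\mu(g)}]=e^{-a(y-1)}e^{\alpha(\chi)}$ once in each $\epsilon_i$ at $0$. This is legitimate because $u>0$ and $|\mu(g_i)|\le\|g_i\|T$. We get

$$
\mathrm E\Big[e^{-uT}\prod_i\mu(g_i)\Big]=e^{-a(y-1)}\sum_\pi\prod_{S\in\pi}\alpha(\chi_S).
$$

Now (5) follows from $T^{-n}=\Gamma(n)^{-1}\int_0^\infty u^{n-1}e^{-uT}du$ and $du=y\,dy$.

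If $P_0Q=0$, then $P_0R_y=P_0/y$, and the case $n=1$ gives the mean. The case $n=2$ gives

$$
\mathrm E[\tilde P(g_1)\tilde P(g_2)]=\int_1^\infty ue^{-a(y-1)}\Big\{a\operatorname{cov}_{P_0}(R_yg_1,R_yg_2)+\Big(\frac a{y^2}+\frac{a^2}y\Big)P_0(g_1)P_0(g_2)\Big\}dy.
$$

The choice $g_1=g_2=1$ shows that the coefficient of $P_0(g_1)P_0(g_2)$ integrates to one. This proves (6).

### A.5 Proof of Proposition 5

The cylinders of length $L$ form a lumpable partition for both $Q_L$ and $Q_{L+1}$. The two lumped matrices agree, because $E_L-I$ annihilates the functions of the first $L$ digits. By Proposition 3 the proposed laws are consistent. Kolmogorov's theorem and compactness of $\{0,1\}^{\mathbb N}$ yield a random probability measure $\tilde P$ with these laws.

The Walsh functions $e_S(x)=\prod_{i\in S}(-1)^{x_i}$, with $S$ finite, form an orthonormal basis of $L^2(P_0)$. There are $2^{L-1}$ of them with $\max S=L$, and these satisfy $Q_Le_S=-s_Le_S$. Since $P_0Q_L=0$, (6) gives

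$$
\mathrm E[\tilde P(e_S)^2]=a\int_1^\infty\frac{ue^{-a(y-1)}}{(y+s_L)^2}\,dy\le\frac{C_a}{(1+s_L)^2},
$$

with $C_a$ depending only on $a$. Under the stated condition, $\sum_S\tilde P(e_S)^2<\infty$ almost surely. The function $\sum_S\tilde P(e_S)e_S\in L^2(P_0)$ then integrates to the $\tilde P$-mass on every cylinder, so it is a density of $\tilde P$.

### A.6 Proof of Proposition 6

We prove that the joint law of the partition $\pi$ of the sample and of its distinct values is

$$
Z_{n,k}(\Psi,\Pi)\prod_{j=1}^k(2n_j-3)!!\;\alpha(dx_1)\cdots\alpha(dx_k),
\tag{A.4}
$$

where $\Psi$ and $\Pi$ are formed from $x_1,\dots,x_k$.

*An integral identity.* Put $z=\sqrt{\gamma^2+2s}$. For integers $\nu\ge1$, the function $z^{-\nu}e^{-\beta\varphi(s)}$ is the Laplace transform of the continuous function $\mathcal I_\nu(\beta,\cdot)$ given by

$$
\mathcal I_1(\beta,t)=\frac{e^{-(\beta-\gamma t)^2/(2t)}}{\sqrt{2\pi t}},\qquad
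\mathcal I_\nu(\beta,t)=\int_0^\infty\frac{x^{\nu-2}e^{-\gamma x}}{\Gamma(\nu-1)}\,\mathcal I_1(\beta+x,t)\,dx\quad(\nu\ge2).
$$

Because $\gamma-c=1$, the function $t\mapsto\mathcal I_1(a+x+ct,t)$ has Laplace transform $y^{-1}e^{-(a+x)(y-1)}$ at $u$. Integrating over $x$ when $\nu\ge2$, we obtain

$$
\int_0^\infty e^{-ut}\,\mathcal I_\nu(a+ct,t)\,dt=y^{-1}(y+c)^{1-\nu}e^{-a(y-1)}.
$$

Multiply by $u^{n-r-1}/\Gamma(n-r)$ and integrate over $u$. For $0\le r<n$ and $1\le k\le n$, this gives

$$
\int_0^\infty t^{r-n}\,\mathcal I_{2n-k}(a+ct,t)\,dt=\Lambda_{n,k}[t^r].
\tag{A.5}
$$

*The law of the sample.* Take a partition $A_1,\dots,A_m$ with $\alpha_i>0$. Cells that are $\alpha$-null are also $\kappa$-null and can be ignored. In (A.2) we have $K_{ij}=\kappa_j=\kappa(A_j)$. With $t=\sum_iv_i$, the rank-one determinant gives

$$
q_i=\alpha_i+t\kappa_i,\qquad D=1-\sum_l\frac{\kappa_lv_l}{q_l}=\sum_l\frac{\alpha_lv_l}{q_l\,t}.
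$$

It follows that

$$
\Pr(X_1\in A_{i_1},\dots,X_n\in A_{i_n})=\int_0^\infty t^{-n-1}\sum_l\frac{\alpha_l}{q_l}\,C_l(t;q)\Big|_{q=\alpha+t\kappa}dt.
\tag{A.6}
$$

Here, for fixed $q$, $C_l(\cdot\,;q)$ is the convolution over $i$ of the functions $v^{N_i}\mathrm{ig}(v;q_i)$, and $N_i$ counts the occurrences of $i$ in $(i_1,\dots,i_n,l)$.

The Laplace transform of $C_l(\cdot\,;q)$ is $\prod_i(-d/ds)^{N_i}e^{-q_i\varphi(s)}$, and $(-1)^{r-1}\varphi^{(r)}(s)=(2r-3)!!\,z^{1-2r}$. Faà di Bruno's formula therefore gives

$$
C_l(t;q)=\sum_{\pi'}\mathcal I_{2n+2-|\pi'|}\Big(\sum_iq_i,\,t\Big)\prod_{S\in\pi'}(2|S|-3)!!\;q_{i(S)}.
$$

The sum is over the partitions $\pi'$ of $\{1,\dots,n+1\}$ in which the members of each block $S$ share a cell $i(S)$, the cell of $n+1$ being $l$. Both sides are continuous in $t$, so the identity holds for all $t$ and $q$. We may thus insert $q=\alpha+t\kappa$, for which $\sum_iq_i=a+ct$.

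Each $\pi'$ comes from a partition $\pi=\{S_1,\dots,S_k\}$ of $\{1,\dots,n\}$ in one of two ways. If $n+1$ joins $S_j$, then $l=i(S_j)$ and the extra factor in (A.6) is $(2n_j-1)\alpha_l/q_l$. If $n+1$ is a singleton, then the extra factor is $\alpha_l$, which sums over $l$ to $a$. By (A.5), the probability (A.6) is therefore

$$
\sum_\pi\Big\{\prod_j(2n_j-3)!!\Big\}\;Z_{n,k}\Big(\sum_j(2n_j-1)\,\alpha_{i(S_j)}\prod_{j'\ne j}q_{i(S_{j'})},\ \prod_jq_{i(S_j)}\Big),
$$

where $\pi$ runs over the partitions whose blocks share a cell.

Since $q_i=\int_{A_i}(1+t\eta)\,d\alpha$, this is the mass that (A.4) assigns to $A_{i_1}\times\dots\times A_{i_n}$. Such rectangles determine the law of the sample. As $\alpha$ is diffuse, the term indexed by $\pi$ is carried by the samples whose ties are exactly $\pi$. This proves (A.4).

*The prediction rule.* A new value $x$ changes $(\Psi,\Pi)$ into $(\Psi+\Pi,\Pi)+\eta(x)(t\Psi,t\Pi)$. A repetition of $X_j^*$ changes it into $(\Psi+2\Pi_j,\Pi)$ and multiplies the double factorials by $2n_j-1$. Dividing (A.4) for $n+1$ by (A.4) for $n$ completes the proof.

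### A.7 Proof of Proposition 7

Take $K=J$. Given the earlier generations, the base measure $\mu_rJ$ is diffuse and has total mass $c\mu_r(\mathbb X)$. Hence all atoms have distinct locations almost surely, and the joint law of their sizes depends only on $(a,c)$. We may therefore assume that $J(x,\cdot)=cP_0$.

In that case $D=a/(a+ct)$ and $q_i=(a+ct)P_0(A_i)$. Repeat the expansion in Section A.6 without the extra index $n+1$. By (A.5), a partition with block sizes $n_j$ has probability

$$
\prod_j(2n_j-3)!!\int_0^\infty t^{-n}a(a+ct)^{k-1}\mathcal I_{2n-k}(a+ct,t)\,dt
=a\,\Lambda_{n,k}[(a+ct)^{k-1}]\prod_j(2n_j-3)!!.
$$

Let $b_{n,k}$ be the sum of $\prod_j(2n_j-3)!!$ over the partitions with $k$ blocks. Then $b_{1,1}=1$ and $b_{n+1,k}=(2n-k)b_{n,k}+b_{n,k-1}$. This recursion is solved by $b_{n,k}=(2n-k-1)!/\{2^{n-k}(k-1)!(n-k)!\}$, which gives $p(k\,|\,n)$.

### A.8 Proof of Proposition 8

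Condition on the weights. Consider an initial $0$ followed by an iid sequence with probabilities $\tau_0=1-\lambda$ and $\tau_j=\lambda P_j$. Let $F(j)$ be the term that precedes the first occurrence of $j$.

Deleting the zeros leaves a sequence distributed as $(I_n)$. Each of its terms after the first is preceded by a zero independently with probability $1-\lambda$. So the construction of Section 4 is equivalent to drawing $\zeta_j$ from $P_0$ if $F(j)=0$, and from $M(\zeta_{F(j)},\cdot)$ otherwise. The cell labels $\sigma_j$ of the locations then form a Markov chain along $F$, with initial law $p$ and transition matrix $(M_{ij})$.

Let $W(p)$ be the vector of cell totals. There are infinitely many roots, with iid labels, so $W(p)\in\Delta$ almost surely.

*Finitely many atoms.* Replace the weights by $x_j=P_j/\sum_{i\le N}P_i$, for $j\le N$. We use the first-entrance theorem of Aldous (1990) and Broder (1989), in its form for iid sequences (Camarri and Pitman 2000). It states that, for a positive probability vector $\tau$ on $\{0,\dots,N\}$, the forest just defined has law $\tau_0^{-1}\prod_{j=1}^N\tau_{F(j)}$.

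Apply Lemma A.2 with $\alpha=(1-\lambda)p$ and $K=\lambda M$. A labeling $\sigma$ with cell totals $w$ has probability

$$
(1-\lambda)^{-1}D\big((1-\lambda)p,w\big)\prod_{j=1}^Nq_{\sigma_j},\qquad q=(1-\lambda)p+\lambda wM.
$$

Let $W^N(p)$ be the resulting cell totals. Let $\xi^N(q)$ be the cell totals when the labels are instead iid with a fixed law $q$.

For $H$ continuous with compact support in $\Delta\times\Delta$, put

$$
H^*(q,w)=(1-\lambda)^{-m}D\big((1-\lambda)p,w\big)H(p,w),\qquad p=\frac{q-\lambda wM}{1-\lambda},
$$

extended by zero. This function is bounded and continuous. For each labeling, the map $p\mapsto q$ is affine with Jacobian $(1-\lambda)^{m-1}$. Hence

$$
\int_\Delta\mathrm E[H(p,W^N(p))]\,dp=\int_\Delta\mathrm E[H^*(q,\xi^N(q))]\,dq.
\tag{A.7}
$$

*Passage to the limit.* Obtain the sequence for $N$ atoms from the original one by replacing each term larger than $N$ with an independent draw from $(x_j)$. Generate each label $\sigma_j$, given the label of its parent, from one uniform variable that does not depend on $N$ or $p$.

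For fixed $j$ and large $N$, the two sequences agree up to the first occurrence of $j$. So $j$ has the same ancestors and the same label in both. Because the weights are summable, $W^N(p)\to W(p)$ almost surely. Likewise, $\xi^N(q)$ converges to the cell totals of the original weights under iid labels.

Let $N\to\infty$ in (A.7) and average over the weights. Then use (H) and undo the change of variables. This gives

$$
\int_\Delta\mathrm E[H(p,W(p))]\,dp=\int_\Delta\int_\Delta H(p,w)f^*(w)\,dw\,dp,
$$

where $f^*$ is the function (8), which depends on $p$.

Thus, for each continuous $G$ with compact support in $\Delta$, one has $\mathrm E[G(W(p))]=\int Gf^*$ for almost every $p$. The right side is continuous in $p$ by (H). So is the left side. Indeed, for any given $p$, each root label is almost surely constant in a neighborhood of $p$, and hence so is the label of each of its descendants. The identity therefore holds for every $p$. Since $W(p)\in\Delta$ almost surely, (8) is its density.
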